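\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,array}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Baum--Katz thresholds for N-demimartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
N-demimartingales generalize both martingales and sums of centered, negatively associated variables. We study the Baum--Katz theorem with parameters $0<r<2$, $p\geq r$ for centered N-demimartingales whose differences $X_n$ obey a uniform moment bound. For the partial sums, the thresholds are those found by Balka and T\'om\'acs for martingales. For the maximal sums and $p>1$ we find the exact threshold, and its exponent is strictly larger. In particular, the Marcinkiewicz--Zygmund strong law has critical exponent $p+\sqrt{p^2-p}$ for $1<p\leq 4/3$, and $p/(2-p)$ for $4/3\leq p<2$.

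We also decide when $\sup_n \E(|X_n|f(|X_n|))<\infty$ forces $S_n/n\to 0$ almost surely, for non-decreasing $f$ with $f(x)/x$ non-increasing. If in addition $f(xf(x))=O(f(x))$, the criterion is $\sum_n 1/f(f(2^n))<\infty$. No power of the logarithm is enough, even for identically distributed differences.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and related results}
Given random variables $X_1,X_2,\dots$, write $S_0=0$, $S_n=X_1+\dots+X_n$, and $M_n=\max_{i\leq n}|S_i|$. Throughout the paper $0<r<2$ and $p\geq r$. The Baum--Katz estimate has a maximal form
\begin{equation}\label{M}
\sum_{n=1}^\infty n^{p/r-2}\,\P(M_n>\eps n^{1/r})<\infty\quad\text{for all }\eps>0, \tag{M}
\end{equation}
and a form for the partial sums,
\begin{equation}\label{S}
\sum_{n=1}^\infty n^{p/r-2}\,\P(|S_n|>\eps n^{1/r})<\infty\quad\text{for all }\eps>0. \tag{S}
\end{equation}
For i.i.d.\ variables, centered if $p\geq 1$, both are equivalent to $\E|X_1|^p<\infty$ by the work of Baum and Katz \cite{BK} and Chow \cite{C}. When $r=p$, property \eqref{M} gives the Marcinkiewicz--Zygmund strong law $n^{-1/p}S_n\to 0$; see \cite[Statement~1.4]{BT}.

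Call a non-decreasing function $f\colon[0,\infty)\to(0,\infty)$ a \emph{weight}. Balka and T\'om\'acs \cite{BT} replaced the common distribution by the condition
\[
U(q,f)\colon\qquad \sup_{n\geq 1}\E\bigl(|X_n|^qf(|X_n|)\bigr)<\infty.
\]
The \emph{critical exponent} of a statement in a class of sequences is the infimum of those $q$ for which $U(q,1)$ implies the statement throughout the class. In each class that they settled, the weights which suffice at the critical exponent are exactly those with
\begin{equation}\label{F}
\sum_{n=1}^\infty \frac{1}{f(2^n)}<\infty. \tag{F}
\end{equation}
We abbreviate ``martingale difference sequence'' to MDS, and put
\[
q_0=p\quad\text{if }p\leq 2,\qquad q_0=\frac{2(p-r)}{2-r}\quad\text{if }p\geq 2.
\]
The second exponent is due to Miao, Yang, and Stoica \cite{MYS}. The following collects Theorems~1.15, 5.2, 5.4, and~6.5 of \cite{BT}.

\begin{theorem}[Balka--T\'om\'acs]\label{t:BT}
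Let $f$ be a weight. Under \eqref{F}, property \eqref{M} holds for
\begin{enumerate}[(i)]
\item every sequence with $U(p,f)$, if $p\leq 1$ and $r<1$;
\item every MDS with $U(q_0,f)$;
\item every centered, negatively associated sequence with $U(p,f)$, if $p\geq 2$.
\end{enumerate}
If \eqref{F} fails, then each of these classes contains an MDS violating \eqref{S}.
\end{theorem}

The dependence assumptions in (ii) and (iii) have a standard common generalization. It was introduced by Christofides \cite{Chr} as the negative counterpart of the demimartingales of Newman and Wright \cite{NW}; see also the monograph \cite{PR}. By a \emph{test function} we mean a bounded, coordinatewise non-decreasing Borel function.

\begin{definition}
A sequence $\{X_n\}_{n\geq 1}$ of centered random variables is an \emph{N-demimartingale difference sequence} (NDS) if
\begin{equation}\label{N}
\E\bigl(X_{n+1}\,g(S_1,\dots,S_n)\bigr)\leq 0 \tag{N}
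\end{equation}
for every $n\geq 1$ and every test function $g$.
\end{definition}

Some martingale estimates for $S_n$ are known to extend to this setting. Christofides and Hadjikyriakou \cite{CH} proved exponential inequalities for bounded differences, and Hadjikyriakou \cite{H} proved a Marcinkiewicz--Zygmund inequality for non-negative N-demimartingales. The maximal sums are less well understood. Doob's inequality holds for demimartingales \cite{NW}, but Dai, Shen, Hu, and Yang \cite{DSHY} showed that a Chow type maximal inequality which had been stated for N-demimartingales is false. As far as we know, neither the true order of $M_n$ nor the moments needed for the strong laws have been determined.

\subsection{The new results}
We find out how much of Theorem~\ref{t:BT} survives under \eqref{N}. For comparison we also consider the stronger requirement
\begin{equation}\label{NN}
\E\bigl(X_{n+1}\,g(X_1,\dots,X_n)\bigr)\leq 0\quad\text{for all $n\geq 1$ and test functions $g$}. \tag{N$^*$}
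\end{equation}
Every MDS and every centered, negatively associated sequence satisfies it.

\begin{theorem}\label{t:S}
Let $f$ be a weight with \eqref{F}. Every NDS with $U(q_0,f)$ satisfies \eqref{S}. If it has property \eqref{NN}, then it also satisfies \eqref{M}.
\end{theorem}

This is sharp by Theorem~\ref{t:BT}. Our main results show that without \eqref{NN} the maximal sums behave quite differently. For $p>1$ define
\begin{equation}\label{e:q1}
q_1=\begin{cases}
\frac12\Bigl(p+r+\sqrt{(p+r)^2-4r}\Bigr)&\text{if }2p+r\leq 4,\\[4pt]
(2p-r)/(2-r)&\text{if }2p+r\geq 4.
\end{cases}
\end{equation}
In all cases $q_1>q_0$.

\begin{theorem}\label{t:main}
Let $p>1$ and let $f$ be a weight.
\begin{enumerate}[(i)]
\item If \eqref{F} holds, then every NDS with $U(q_1,f)$ satisfies \eqref{M}.
\item If \eqref{F} fails, then there is an NDS with $U(q_1,f)$ such that
\[
\sum_{n=1}^\infty n^{p/r-2}\,\P(M_n>n^{1/r})=\infty.
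\]
When $r=p$, it also satisfies $\limsup_{n} n^{-1/p}|S_n|\geq 1$ almost surely.
\end{enumerate}
\end{theorem}

Thus \eqref{S} and \eqref{M} have different critical exponents; see Table~\ref{table}. In the Hsu--Robbins case $r=1$, $p=2$, they are $2$ and $3$. Bounded variances guarantee $n^{-1/p}S_n\to 0$ almost surely for every NDS precisely when $p<4/3$, whereas for martingales they do so for all $p<2$.

\begin{table}[ht]
\caption{Critical exponents for $p>1$.}\label{table}
\setlength{\extrarowheight}{4pt}
\centering\small
\begin{tabular}{|c|c|c|}
\hline
&MDS; NDS with \eqref{S}&NDS with \eqref{M}\\ \hline
$1<p\leq 2-r/2$&$p$&$\frac12\bigl(p+r+\sqrt{(p+r)^2-4r}\bigr)$\\ \hline
$2-r/2\leq p\leq 2$&$p$&$(2p-r)/(2-r)$\\ \hline
$p\geq 2$&$2(p-r)/(2-r)$&$(2p-r)/(2-r)$\\ \hline
\end{tabular}
\end{table}

If $p\leq 1$ and $r<1$, then Theorem~\ref{t:BT} already gives the answer. There remains $r=p=1$, the case of the classical strong law. Here the exponent stays $1$, but \eqref{F} is no longer the threshold. We assume that $f(x)/x$ is non-increasing, as is done in Chung's strong law \cite{Ch}.

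\begin{theorem}\label{t:one}
Let $r=p=1$. Let $f$ be a weight such that $f(x)/x$ is non-increasing, and let $\Psi$ be the inverse function of $x\mapsto xf(x)$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\sum_{n=1}^\infty 1/f\bigl(\Psi(f(2^n))\bigr)<\infty$;
\item every NDS with $U(1,f)$ satisfies \eqref{M};
\item every NDS with $U(1,f)$ satisfies $S_n/n\to 0$ almost surely.
\end{enumerate}
If moreover $f(xf(x))=O(f(x))$ as $x\to\infty$, then they are equivalent to
\begin{equation}\label{e:ff}
\sum_{n=1}^\infty\frac{1}{f(f(2^n))}<\infty.
\end{equation}
\end{theorem}

\begin{remark}\label{r:f}
Roughly speaking, \eqref{F} asks $f$ to outgrow the logarithm, and \eqref{e:ff} asks the same of $f\circ f$. The borderline weight is thus a functional square root of the logarithm.

Consider the following two weights, taken to be constant below a large cutoff. For both, $\sqrt y\leq\Psi(y)\leq y$ when $y$ is large. If $f(x)=\exp((\log x)^a)$ with $0<a<1$, then the terms in (i) are eventually at most $\exp(-cn^{a^2})$ for some $c>0$, so the strong law holds. If $f(x)=\exp((\log\log x)^a)$ with any $a>1$, then $f(f(2^n))=n^{o(1)}$, so the strong law can fail.
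\end{remark}

An identically distributed MDS obeys the strong law once $\E(|X_1|\log^+|X_1|)<\infty$, by a theorem of Elton \cite{El}. For an NDS, a common distribution restores neither this theorem nor the martingale exponents.

\begin{theorem}\label{t:id}
For each of the following there is an NDS of symmetric, identically distributed variables with the stated properties.
\begin{enumerate}[(i)]
\item Given $r$ and $p>1$, we have $\E|X_1|^s<\infty$ for all $0<s<q_1$, but \eqref{M} fails. If $r=p$, then also $\P(n^{-1/p}S_n\to 0)<1$.
\item We have $\E\bigl(|X_1|\log^s(e+|X_1|)\bigr)<\infty$ for all $s>0$, but $\P(S_n/n\to 0)<1$.
\end{enumerate}
\end{theorem}

The same method gives the optimal substitutes for Doob's inequality and for the law of the iterated logarithm.

\begin{theorem}\label{t:max}
Let $q>1$. The supremum of $\E M_n^q$ over all NDS with $\sup_i\E|X_i|^q\leq 1$ is, up to factors depending only on $q$, equal to $n^{2-1/q}$ if $q\leq 2$ and to $n^{(q+1)/2}$ if $q\geq 2$.
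\end{theorem}

\begin{theorem}\label{t:log}
Every NDS with $|X_n|\leq 1$ for all $n$ satisfies
\[
\limsup_{n\to\infty}\frac{|S_n|}{\sqrt{n\log n}}\leq 1\quad\text{almost surely},
\]
and for some such NDS equality holds almost surely.
\end{theorem}

All the examples come from one mechanism. Condition \eqref{N} limits the probability that the path is high at a given time, but it allows the height to be handed over from one event to another. A path may rise, provided that an equally likely path which has so far stayed above it falls at the same moment. In Lemma~\ref{l:relay} we organize these exchanges so that they can be repeated without loss of height. If a rise takes $w$ steps, then after $n$ steps the path has been high with probability of order $n/w$ times the probability of being high at a given time.

We do not know the exact analogue of Elton's theorem.

\begin{problem}
For which centered distributions $\mu$ does every NDS with all marginals equal to $\mu$ satisfy $S_n/n\to0$ almost surely?
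\end{problem}

Section~\ref{s:pr} fixes the notation. Section~\ref{s:tl} contains the basic estimates and the construction. Theorem~\ref{t:S} is proved in Section~\ref{s:S}, Theorems~\ref{t:main}, \ref{t:max}, and~\ref{t:one} in Section~\ref{s:M}, and Theorems~\ref{t:id} and~\ref{t:log} in Section~\ref{s:id}.

\section{Preliminaries}\label{s:pr}

We write $a\lesssim b$ for $a\leq Cb$, where $C$ may depend on the fixed parameters, the weight, and the moment bound. The indicator of an event $A$ is $I(A)$. The term NDS is used for finite sequences as well.

If $g$ is unbounded, we may apply \eqref{N} to $\max\{-N,\min\{g,N\}\}$ and let $N\to\infty$. Hence \eqref{N} holds for all non-decreasing Borel functions for which the expectation exists, which is the usual form of the definition.

The first fact follows from monotonicity and Cauchy condensation; see \cite[Fact~2.1]{BT}.

\begin{fact}\label{f:1}
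Let $f$ be a weight and let $c,\eps>0$. Then \eqref{F} is equivalent to each of the conditions $\sum_n 1/f(\eps2^{cn})<\infty$ and $\sum_n 1/(nf(\eps n^c))<\infty$.
\end{fact}

\begin{fact}\label{f:2}
The termwise sum of finitely many independent NDS is an NDS. So is the concatenation of a sequence of independent finite NDS.
\end{fact}

To see this, condition on all the sequences except one. Then $g(S_1,\dots,S_n)$ becomes a test function of the partial sums of the remaining sequence.

For $q>1$ put
\[
\theta=\theta(q)=\frac{1}{\min\{q,2\}}.
\]
Let $p>1$. The polynomial $x^2-(p+r)x+r$ is negative at $1$ and equals $4-2p-r$ at $2$. So the first line of \eqref{e:q1} gives a number in $(1,2]$, while the second gives a number in $[2,\infty)$. In both cases $q=q_1$ satisfies
\begin{equation}\label{e:crit}
\theta(q-1)=\frac{q-p}{r}.
\end{equation}
Here and below, $\theta(q-1)$ denotes the product of $\theta$ and $q-1$. In particular $q_1>p\geq r$, and therefore $\theta<1/r$ for $q=q_1$.

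\section{Technical lemmas}\label{s:tl}

\subsection{Upper estimates}
A simple version of the regularization in \cite[Section~3]{BT} will be enough.

\begin{lemma}\label{l:reg}
Let $f$ be a weight with \eqref{F} and let $\eta>0$. There is a weight $\tilde f\leq f$ with \eqref{F} such that $x^{-\eta}\tilde f(x)$ is non-increasing.
\end{lemma}

\begin{proof}
Let $\tilde f(x)=\inf_{0<s\leq 1}s^{-\eta}f(sx)$. This function is non-decreasing, and $f(0)\leq\tilde f\leq f$. Also $x^{-\eta}\tilde f(x)=\inf_{0<y\leq x}y^{-\eta}f(y)$ is non-increasing. For $x\geq 1$, separating $s\geq x^{-1/2}$ from $s<x^{-1/2}$ gives $\tilde f(x)\geq\min\{f(\sqrt x),f(0)x^{\eta/2}\}$. So $\tilde f$ satisfies \eqref{F} by Fact~\ref{f:1}.
\end{proof}

The next proof is the familiar one-step Taylor expansion for martingale moment inequalities; compare \cite{H,R}. It does not truncate the differences.

\begin{lemma}\label{l:W}
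Let $q\geq 1$, let $f$ be a weight, and put $\Phi(x)=x^qf(x)$. Let $W_0=0$, and suppose that for $1\leq k\leq n$ the random variables $X_k,W_k$ satisfy
\[
\E\Phi(|X_k|)\leq K,\qquad |W_k|\leq|W_{k-1}+X_k|,\qquad \E\bigl(X_k\,g(W_{k-1})\bigr)\leq 0
\]
for all test functions $g$ on $\R$. Then the following hold for all $k\leq n$.
\begin{enumerate}[(i)]
\item If $\Phi(x)/x^2$ is non-increasing, then $\E\Phi(|W_k|)\leq 4Kn$.
\item If $q\geq 2$ and $f(x)/x$ is non-increasing, then $\E\Phi(|W_k|/\sqrt n)\leq C_qK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\psi$ be the odd function with $\psi(x)=\Phi(x)/x$ for $x>0$, and let $\varphi(x)=\int_0^x\psi$. On $(0,\infty)$ the function $\psi$ is non-decreasing and $\psi(x)/x$ is non-increasing. Hence $\psi$ is subadditive there, and $\Phi(|x|)/2\leq\varphi(x)\leq\Phi(|x|)$. Considering equal and opposite signs separately, we get $|\psi(a)-\psi(b)|\leq2\psi(|a-b|)$ for all real $a,b$. Integration yields
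\[
\varphi(s+x)\leq\varphi(s)+x\psi(s)+2\varphi(x).
\]
Take $s=W_{k-1}$ and $x=X_k$. Since $|x\psi(s)|\leq\Phi(|s|)+\Phi(|x|)$, the middle term is integrable by induction on $k$, and its mean is non-positive. Thus $\E\varphi(W_k)\leq\E\varphi(W_{k-1})+2K$, which gives (i).

(ii) Let $\varphi$ be the even convex function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=x^{q-2}f(x)$ for $x>0$. As $\varphi''$ is non-decreasing there and $\Phi(2x)\leq2^{q+1}\Phi(x)$, we have
\[
2^{-q-2}\Phi(x)\leq\tfrac12\Phi(x/2)\leq\varphi(x)\leq\Phi(x)\qquad(x\geq 0).
\]
With $y=\max\{|s|,|x|\}$, Taylor's formula gives
\[
\varphi\Bigl(s+\frac{x}{\sqrt n}\Bigr)-\varphi(s)-\frac{x\varphi'(s)}{\sqrt n}
\leq\frac{y^2\varphi''(2y)}{2n}=\frac{\Phi(2y)}{8n}\leq\frac{4^q}{n}\bigl(\varphi(s)+\varphi(x)\bigr).
\]
Take $s=W_{k-1}/\sqrt n$ and $x=X_k$. Since $|x\varphi'(s)|\leq\Phi(y)$, the linear term is again integrable with non-positive mean. So $a_k=\E\varphi(W_k/\sqrt n)$ satisfies $a_k+K\leq(1+4^q/n)(a_{k-1}+K)$. Hence $a_k\leq\exp(4^q)K$.
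\end{proof}

For an NDS the lemma applies with $W_k=S_k$. We pass to the maximum using only the size of the differences.

\begin{lemma}\label{l:M}
For arbitrary random variables $X_1,\dots,X_n$ and $s,t>0$,
\begin{equation}\label{e:cross}
\P(M_n>t+s)\leq\frac1s\sum_{i=1}^n\E\bigl(|X_i|I(|S_i|>t)\bigr).
\end{equation}
If $\Phi$ is as in Lemma~\ref{l:W} and $\E\Phi(|X_i|)\leq K$ for all $i$, then for every $u>0$
\begin{equation}\label{e:cross2}
\P(M_n>2t)\leq\frac{nu}{t}\Bigl(\max_{i\leq n}\P(|S_i|>t)+\frac{K}{\Phi(u)}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $(|S_i|-t)^+-(|S_{i-1}|-t)^+\leq|X_i|I(|S_i|>t)$. Summing gives $(M_n-t)^+\leq\sum_{i\leq n}|X_i|I(|S_i|>t)$, and Markov's inequality gives \eqref{e:cross}. Since $\Phi(x)/x$ is non-decreasing,
\[
|X_i|I(|S_i|>t)\leq uI(|S_i|>t)+u\Phi(|X_i|)/\Phi(u).
\]
Now \eqref{e:cross2} follows from \eqref{e:cross} with $s=t$.
\end{proof}

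\subsection{The construction}
The following lemma is the main step of the paper. It turns one rare event on which the path is high into many disjoint events on which the path is high at different times.

\begin{lemma}\label{l:relay}
Let $X_1,\dots,X_m$ be an NDS and put $Y=(S_1,\dots,S_m)$. Let $n,w,L\in\N^+$ with $2w\leq n$, and let $v,\gamma>0$. Suppose that the events $A,B$ satisfy
\begin{enumerate}[(a)]
\item $\P(A)\geq Lw\gamma$, and $S_m\geq v(w+\lceil2w/L\rceil)$ on $A$;
\item $\P(B)\geq n\gamma$, and $S_m\leq 0$ on $B$;
\item $\E(g(Y)\mid B)\leq\E(g(Y)\mid A)$ for all test functions $g$.
\end{enumerate}
Then, on an enlarged probability space, the sequence extends to an NDS of length $m+n$ such that $X_i\in\{0,\pm v\}$ and $\P(X_i\neq0)\leq2w\gamma$ for $i>m$, and
\[
\P\Bigl(\max_{0\leq s\leq n}S_{m+s}\geq S_m+vw\Bigr)\geq\frac{n\gamma}{2}.
\]
\end{lemma}

\begin{proof}
Put $t=vw$. The events $A$ and $B$ are disjoint. Using an additional independent uniform variable, choose pairwise disjoint events
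\[
B_a\subset B\quad(0\leq a<n),\qquad A_{j,b}\subset A\quad(0\leq j<w,\ 0\leq b<L),
\]
each of probability $\gamma$. We do this so that the law of $Y$ given $B_a$ is its law given $B$, and the law of $Y$ given $A_{j,b}$ is its law given $A$.

Let $T(x)=\max\{0,w-|x-w|\}$ be the tent of height $w$ over $[0,2w]$. For $0\leq s<n$ define
\[
X_{m+s+1}=\begin{cases}
v\bigl(T(s+1-a)-T(s-a)\bigr)&\text{on }B_a,\\
-v&\text{on }A_{j,b}\text{ if }j\leq s\leq2w-2-j\\
&\quad\text{and }s\equiv b\pmod L,\\
0&\text{otherwise}.
\end{cases}
\]
On $A$ at most $\lceil2w/L\rceil$ of these terms are non-zero. By (a) and (b), for $0\leq s\leq n$,
\begin{equation}\label{e:order}
S_{m+s}=S_m+vT(s-a)\leq t\quad\text{on }B_a,\qquad S_{m+s}\geq t\quad\text{on }A.
\end{equation}
If $a\leq n-w$, then $S_{m+a+w}=S_m+t$ on $B_a$. There are at least $n/2$ such values of $a$, which proves the last assertion.

Fix $0\leq s<n$, and let $j$ range over $0\leq j\leq\min\{s,w-1\}$. The event $\{X_{m+s+1}=v\}$ is the disjoint union of the events $U_j=B_{s-j}$. The event $\{X_{m+s+1}=-v\}$ is the disjoint union of the events
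\[
D_j=\begin{cases}
B_{s+j+1-2w}&\text{if }s\geq2w-1-j,\\
A_{j,\,s\bmod L}&\text{if }s\leq2w-2-j.
\end{cases}
\]
Indeed, the tent on $B_a$ falls at this step exactly when $s-a=2w-1-j$ for some $0\leq j<w$, and then $a\geq 0$ forces $s\geq j$. All the events $U_j,D_j$ have probability $\gamma$. So $X_{m+s+1}$ is centered, and it is non-zero with probability at most $2w\gamma$.

Let $g$ be a test function and let $G=g(S_1,\dots,S_{m+s})$. Then
\[
\E(X_{m+s+1}G)=v\gamma\sum_j\bigl(\E(G\mid U_j)-\E(G\mid D_j)\bigr).
\]
We show that every term is non-positive.

Suppose first that $U_j=B_a$ and $D_j=B_{a'}$. The two tents have their peaks at $a'+w<a+w$, and the midpoint of the peaks is $s+\frac12$. Hence $T(i-a)\leq T(i-a')$ for all $i\leq s$. Since $Y$ has the same conditional law on the two events, \eqref{e:order} gives $\E(G\mid U_j)\leq\E(G\mid D_j)$.

If instead $D_j\subset A$, then \eqref{e:order} and (c) give
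\[
\E(G\mid U_j)\leq\E(g(Y,t,\dots,t)\mid B)\leq\E(g(Y,t,\dots,t)\mid A)\leq\E(G\mid D_j).
\]
Thus \eqref{N} holds at every new step.
\end{proof}

We create the event $A$ with a martingale. The martingale in \cite[Theorem~5.4]{BT} is a random walk run on a rare event. Its paths may go below zero, so they do not dominate the zero path. To obtain (c), we use a single excursion of the walk, started at a random time.

\begin{lemma}\label{l:block}
Let $n,\ell,w\in\N^+$ with $2\ell^2\leq n$ and $2w\leq n$. Let $t>0$ and $0<\delta\leq\frac18\min\{1/\ell,w/n\}$. There is an NDS of length $3n$ such that
\begin{enumerate}[(i)]
\item $X_i\in\{0,\pm4t/\ell\}$ and $\P(X_i\neq0)\leq4\delta\ell^2/n$ for $i\leq2n$;
\item $X_i\in\{0,\pm t/w\}$ and $\P(X_i\neq0)\leq2\delta$ for $2n<i\leq3n$;
\item $\P(M_{3n}\geq t)\geq\delta n/(2w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an event $H$ of probability $4\delta\ell\leq1/2$, a variable $J$ uniform on $\{1,\dots,n\}$, and symmetric signs $\xi_1,\xi_2,\dots$, all independent. Let $\tau$ be the least $k\geq1$ with $\xi_J+\dots+\xi_{J+k-1}\in\{0,\pm\ell\}$. Then $\tau$ is independent of $H$ and $J$. Condition on the first step and use the gambler's ruin formulas. They show that $\E\tau=\ell$, and that the walk stops at $+\ell$ with probability $1/(2\ell)$.

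For $i\leq2n$ let
\[
X_i=\frac{4t}{\ell}\,\xi_i\,I(H)\,I(J\leq i<J+\tau).
\]
The indicators depend only on $H$, $J$, and $\xi_1,\dots,\xi_{i-1}$, so this is an MDS. Moreover,
\[
\P(X_i\neq0)\leq\frac{\P(H)}{n}\sum_{k\geq0}\P(\tau>k)=\frac{4\delta\ell^2}{n},
\]
which is (i).

Let $A=\{S_{2n}=4t\}$ and let $B$ be the complement of $H$. By symmetry and Markov's inequality, $\P(\xi_J=1,\ \tau>n)\leq\ell/(2n)\leq1/(4\ell)$. Consequently
\[
\P(A)\geq4\delta\ell\Bigl(\frac1{2\ell}-\frac1{4\ell}\Bigr)=\delta,\qquad \P(B)\geq\frac12\geq\frac{\delta n}{w}.
\]
The sums $S_1,\dots,S_{2n}$ are non-negative on $A$ and vanish on $B$. So Lemma~\ref{l:relay} applies with $m=2n$, $L=1$, $v=t/w$, and $\gamma=\delta/w$. It yields (ii) and (iii).
\end{proof}

As in the examples of \cite{BT}, we place independent blocks between consecutive powers of $4$.

\begin{lemma}\label{l:glue}
For each $k\geq k_0$, take an NDS of length $3\cdot4^k$ whose maximal sum is at least $2\cdot4^{(k+2)/r}$ with probability $\pi_k$. Suppose that $\sum_k4^{k(p/r-1)}\pi_k=\infty$. Place these blocks independently on the indices $4^k<i\leq4^{k+1}$, and put $X_i=0$ for $i\leq4^{k_0}$. The result is an NDS with
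\[
\sum_{n=1}^\infty n^{p/r-2}\,\P(M_n>n^{1/r})=\infty.
\]
If $r=p$, then $\limsup_n n^{-1/p}|S_n|\geq1$ almost surely.
\end{lemma}

\begin{proof}
The sequence is an NDS by Fact~\ref{f:2}. Let $E_k$ be the event of probability $\pi_k$ in the statement. On $E_k$ there is a $j\in[4^k,4^{k+1}]$ with $|S_j|\geq4^{(k+2)/r}$. Hence $\P(M_n>n^{1/r})\geq\pi_k$ for $4^{k+1}\leq n<4^{k+2}$, and the series diverges. If $r=p$, then $\sum_k\pi_k=\infty$, so almost surely infinitely many of the independent events $E_k$ occur.
\end{proof}

\section{The martingale thresholds}\label{s:S}

In this section we prove the part of Theorem~\ref{t:BT} that extends without change.

\begin{proof}[Proof of Theorem~\ref{t:S}]
By Theorem~\ref{t:BT}~(i) we may assume $p\geq1$. Apply Lemma~\ref{l:reg} with $\eta=2-p$ if $p<2$, and with $\eta=1$ otherwise, and replace $f$ by $\tilde f$. Let $\Phi(x)=x^{q_0}f(x)$, and let $\{W_k\}$ be any process as in Lemma~\ref{l:W}. That lemma and Markov's inequality give
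\[
\P(|W_n|>\eps n^{1/r})\lesssim
\begin{cases}
n/\Phi(\eps n^{1/r})&\text{if }p<2,\\
1/\Phi(\eps n^{1/r-1/2})&\text{if }p\geq2.
\end{cases}
\]
In both cases the bound is a constant multiple of $n^{1-p/r}/f(\eps n^c)$ with $c>0$. By Fact~\ref{f:1},
\begin{equation}\label{e:W}
\sum_{n=1}^\infty n^{p/r-2}\,\P(|W_n|>\eps n^{1/r})<\infty\quad\text{for all }\eps>0.
\end{equation}
The choice $W_k=S_k$ proves \eqref{S}.

Now assume \eqref{NN}. We use the recursion for maxima that underlies the maximal inequalities of \cite{NW,Ma}. Let $W_k=\max_{0\leq j\leq k}(S_k-S_j)$. Then $W_k=(W_{k-1}+X_k)^+$, and $W_k$ is a non-decreasing function of $X_1,\dots,X_k$. So \eqref{e:W} holds for this process. The sequence $\{-X_k\}$ also satisfies \eqref{NN}, so \eqref{e:W} holds for $W'_k=\max_{0\leq j\leq k}(S_j-S_k)$ too. Finally,
\[
M_n\leq\max_{0\leq j\leq n}S_j-\min_{0\leq j\leq n}S_j=W_n+W'_n,
\]
which proves \eqref{M}.
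\end{proof}

\section{Maximal sums of N-demimartingales}\label{s:M}

\subsection{The case $p>1$}
We prove Theorems~\ref{t:main} and~\ref{t:max}, beginning with the positive statement.

\begin{proof}[Proof of Theorem~\ref{t:main}~(i)]
Let $q=q_1$. Regularize $f$ by Lemma~\ref{l:reg}, with $\eta=2-q$ if $q<2$ and $\eta=1$ otherwise. Put $\Phi(x)=x^qf(x)$, $t=\eps n^{1/r}$, and $u=tn^{-\theta}$. Then
\[
\max_{i\leq n}\P(|S_i|>t)\lesssim1/\Phi(u).
\]
For $q\geq2$ this follows from Lemma~\ref{l:W}~(ii). For $q<2$ it follows from Lemma~\ref{l:W}~(i), because $n/\Phi(t)=1/(u^qf(t))\leq1/\Phi(u)$. Now \eqref{e:cross2} and \eqref{e:crit} give
\[
\P(M_n>2\eps n^{1/r})\lesssim\frac{n^{1-\theta}}{\Phi(u)}
\lesssim\frac{n^{1+\theta(q-1)-q/r}}{f(u)}=\frac{n^{1-p/r}}{f(\eps n^{1/r-\theta})}.
\]
Since $\theta<1/r$, Fact~\ref{f:1} yields \eqref{M}.
\end{proof}

For the lower bounds we specialize Lemma~\ref{l:block}. Fix $q>1$ and let $n=4^k$ be large. Let $w$ be the power of two with $n^\theta\leq w<2n^\theta$. Put $\ell=1$ if $q\leq2$, and $\ell=\sqrt n/2$ if $q>2$. Then
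\[
2\ell^2\leq n,\qquad 2w\leq n,\qquad \ell w\leq n,\qquad w^q\ell^{2-q}\leq2^qn.
\]
So for every $t>0$ and $0<\delta\leq w/(8n)$, the lemma provides an NDS of length $3n$ with
\begin{equation}\label{e:block}
|X_i|\leq4t,\qquad \E|X_i|^q\leq 8^{q+1}\delta\Bigl(\frac tw\Bigr)^q,\qquad \P(M_{3n}\geq t)\geq\frac{\delta n}{2w}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}~(ii)]
Let $q=q_1$. For large $n=4^k$, let $t=t_k$ be the least power of two with $t\geq2(16n)^{1/r}$. Use \eqref{e:block} with
\[
\delta=\min\Bigl\{\frac{w}{8n},\ \frac{(w/t)^q}{f(4t)}\Bigr\}.
\]
Then $\E(|X_i|^qf(|X_i|))\leq8^{q+1}$. By \eqref{e:crit}, the probability $\pi_k$ in Lemma~\ref{l:glue} satisfies
\[
\pi_k\gtrsim\min\Bigl\{1,\frac{nw^{q-1}}{t^qf(4t)}\Bigr\}
\gtrsim\min\Bigl\{1,\frac{n^{1-p/r}}{f(4t)}\Bigr\}\gtrsim\frac{n^{1-p/r}}{f(4t)}.
\]
The last step uses $n^{1-p/r}/f(4t)\leq1/f(0)$. As \eqref{F} fails, Fact~\ref{f:1} gives
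\[
\sum_k4^{k(p/r-1)}\pi_k\gtrsim\sum_k\frac1{f(4t_k)}=\infty,
\]
and Lemma~\ref{l:glue} supplies the required sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:max}]
Both orders in the statement equal $n^{1+\theta(q-1)}$. Lemma~\ref{l:W} with $f\equiv1$ gives $\|S_i\|_q\lesssim n^\theta$ for $i\leq n$. By convexity, $|S_i|^q-|S_{i-1}|^q\leq q|S_i|^{q-1}|X_i|$. Summation and H\"older's inequality give
\[
\E M_n^q\leq q\sum_{i=1}^n\|S_i\|_q^{q-1}\|X_i\|_q\lesssim n^{1+\theta(q-1)}.
\]

For the converse, use \eqref{e:block} with $\delta=w/(8n)$ and $t=w(8^{q+1}\delta)^{-1/q}$. Then $\E|X_i|^q\leq1$ and
\[
\E M_{3n}^q\geq t^q/16\gtrsim nw^{q-1}\geq n^{1+\theta(q-1)}.
\]
This settles the lengths $3\cdot4^k$ for large $k$. Appending zeros covers all large lengths, and a single random sign covers the finitely many others.
\end{proof}

\subsection{The case $r=p=1$}
In the previous subsection the slope $t/w$ of the tents was a power of $n$. Now the best slope is of order $\Psi(f(n))$, which is why the weight is applied twice.

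\begin{proof}[Proof of Theorem~\ref{t:one}]
Put $\Phi(x)=xf(x)$. The assumptions give
\begin{equation}\label{e:scale}
\lambda\Phi(x)\leq\Phi(\lambda x)\leq\lambda^2\Phi(x)\qquad(\lambda\geq1).
\end{equation}
So $\Phi$ is an increasing bijection of $[0,\infty)$, and $\Psi$ is well defined. Let $u_n=\Psi(f(n))$, that is,
\[
u_nf(u_n)=f(n).
\]
This sequence is non-decreasing. Since $\Phi(1)\leq f(n)\leq\Phi(\sqrt n)$, we have $1\leq u_n\leq\sqrt n$. By condensation, (i) is equivalent to each of
\begin{equation}\label{e:un}
\sum_{n=1}^\infty\frac1{nf(u_n)}<\infty\qquad\text{and}\qquad\sum_{k=1}^\infty\frac1{f(u_{4^k})}<\infty.
\end{equation}

Assume (i), and let $0<\eps\leq1$. For an NDS with $U(1,f)$, Lemma~\ref{l:W}~(i) and \eqref{e:scale} give
\[
\max_{i\leq n}\P(|S_i|>\eps n)\lesssim\frac{n}{\Phi(\eps n)}\lesssim\frac1{f(n)}.
\]
By \eqref{e:cross2} with $u=u_n$,
\[
\P(M_n>2\eps n)\lesssim\frac{u_n}{f(n)}=\frac1{f(u_n)}.
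\]
Thus (ii) follows from \eqref{e:un}. As recalled in the introduction, (ii) implies (iii).

Assume that (i) fails. For $n=4^k$ with $k\geq1$, let $w$ be the power of two with $n/(4u_n)<w\leq n/(2u_n)$. Then $1\leq w\leq n/2$. Set
\[
\ell=1,\qquad t=32n,\qquad\delta=\frac{f(1)}{32f(n)}.
\]
We have $\delta\leq1/(32u_n)\leq w/(8n)$, so Lemma~\ref{l:block} applies. By \eqref{e:scale} and $t/w\leq128u_n$, the resulting block satisfies
\[
\E\Phi(|X_i|)\leq\max\Bigl\{\frac{4\delta}{n}\Phi(128n),\ 2\delta\Phi(128u_n)\Bigr\}\lesssim\delta f(n)\lesssim1.
\]
On the other hand,
\[
\P(M_{3n}\geq t)\geq\frac{\delta n}{2w}\geq\delta u_n=\frac{f(1)}{32f(u_n)}.
\]
The second series in \eqref{e:un} diverges. So Lemma~\ref{l:glue} gives an NDS with $U(1,f)$ and $\limsup_n|S_n|/n\geq1$ almost surely, and (iii) fails.

Finally, suppose $f(xf(x))=O(f(x))$. If $f$ is bounded, then both (i) and \eqref{e:ff} fail. Otherwise $u_n\to\infty$, and $f(u_n)\geq1$ for large $n$. For such $n$,
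\[
f(u_n)\leq f(f(n))=f(u_nf(u_n))\lesssim f(u_n).
\]
Hence (i) is equivalent to \eqref{e:ff}.
\end{proof}

\section{Identically distributed and bounded differences}\label{s:id}

It remains to prove Theorems~\ref{t:id} and~\ref{t:log}. For a finite measure $\nu$ on $\R\setminus\{0\}$, let $\mathrm{CP}(\nu)$ denote the compound Poisson law with jump intensity $\nu$. Recall that $\mathrm{CP}(\nu)*\mathrm{CP}(\nu')=\mathrm{CP}(\nu+\nu')$.

\begin{proof}[Proof of Theorem~\ref{t:id}]
For (i), start from the sequence $\{X_i\}$ built in the proof of Theorem~\ref{t:main}~(ii) with $f\equiv1$, and let $\Phi(x)=x^{q_1}$. For (ii), start from the sequence built in the proof of Theorem~\ref{t:one} with the weight $f(x)=\exp((\log\log x)^2)$ of Remark~\ref{r:f}, and let $\Phi(x)=xf(x)$.

In both constructions $t,w,\ell$ are powers of two with $t\geq w\geq\ell$. So every non-zero value of $X_i$ has the form $\pm2^j$ with $j\geq0$. Let $K=\sup_i\E\Phi(|X_i|)$, and define a symmetric measure $\nu$ by
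\[
\nu(\{2^j\})=\nu(\{-2^j\})=\frac{K}{\Phi(2^j)}\qquad(j\geq0).
\]
Let $h(x)=x^s$ with $0<s<q_1$ in case (i), and $h(x)=x\log^s(e+x)$ with $s>0$ in case (ii). Then $\int h(|x|)\,\mathrm d\nu<\infty$. In particular, $\nu$ is finite and has a finite first moment. If $\nu_i$ is the law of $X_i$ restricted to $\R\setminus\{0\}$, then $\nu_i\leq\nu$ by Markov's inequality.

Take copies $\{X_i^{(1)}\},\{X_i^{(2)}\},\dots$ of the whole sequence, a Poisson variable $N$ of mean $1$, and variables $Z_i$ with law $\mathrm{CP}(\nu-\nu_i)$, all independent. The $Z_i$ are centered, because $\int x\,\mathrm d\nu=\int x\,\mathrm d\nu_i=0$. Define
\[
\widetilde X_i=Z_i+\sum_{a=1}^NX_i^{(a)}.
\]
Every $\widetilde X_i$ has the symmetric law $\mathrm{CP}(\nu)$. For some $d$, and all $k\geq 1$ and real $y_1,\dots,y_k$, we have
\[
h(|y_1+\dots+y_k|)\leq h\bigl(k\max_j|y_j|\bigr)\leq k^d\sum_{j=1}^kh(|y_j|).
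\]
Poisson variables have moments of all orders, so $\E h(|\widetilde X_1|)<\infty$. Given $N$, the sequence $\{\widetilde X_i\}$ is an NDS by Fact~\ref{f:2}. Averaging \eqref{N} over $N$ shows that it is an NDS unconditionally.

The events $\{N=0\}$ and $\{N=1\}$ have positive probability. So if $\{\widetilde X_i\}$ satisfied \eqref{M}, then both $\{Z_i\}$ and $\{Z_i+X_i^{(1)}\}$ would satisfy it, and hence so would their difference $\{X_i^{(1)}\}$. This contradicts the choice of $\{X_i\}$. When $r=p$, the same argument applies to the almost sure convergence of $n^{-1/p}S_n$ to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:log}]
We first recall the Azuma type bound; compare \cite{CH}. For $|x|\leq1$ and $\lambda\in\R$ we have $e^{\lambda x}\leq\cosh\lambda+x\sinh\lambda$, and the function $s\mapsto e^{\lambda s}\sinh\lambda$ is non-decreasing. So \eqref{N} gives $\E e^{\lambda S_i}\leq(\cosh\lambda)^i\leq e^{i\lambda^2/2}$. Hence $\P(|S_i|>t)\leq2e^{-t^2/(2n)}$ for $i\leq n$. For $\eta>0$, inequality \eqref{e:cross} now yields
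\[
\P\Bigl(M_n>\sqrt{(1+\eta)n\log n}+\sqrt n\Bigr)\leq2n^{-\eta/2}.
\]
Apply the Borel--Cantelli lemma along $n=\lceil(1+\eta)^k\rceil$, use the monotonicity of $M_n$, and let $\eta\to0$. This proves the upper bound.

For the example, fix $0<\eta<1$, let $m$ be large, and let $X_1,\dots,X_m$ be independent symmetric signs. Put
\[
A=\bigl\{S_m\geq(1-\eta/2)\sqrt{m\log m}\bigr\},\qquad B=\{S_m\leq0\},
\]
and
\[
v=1,\quad w=\bigl\lfloor(1-\eta)\sqrt{m\log m}\bigr\rfloor,\quad L=\lceil4/\eta\rceil,\quad n=\lceil\eta m\rceil,\quad\gamma=\frac1{2n}.
\]
We check the hypotheses of Lemma~\ref{l:relay}. For large $m$ we have $2w\leq n$ and $w+\lceil2w/L\rceil\leq(1-\eta/2)\sqrt{m\log m}$. The normal approximation of binomial tails \cite[Chapter~VII]{Fe} gives $\P(A)=m^{-(1-\eta/2)^2/2+o(1)}$, while $Lw\gamma=m^{-1/2+o(1)}$. Thus (a) holds. Condition (b) holds by symmetry.

For (c) we use Harris's inequality \cite{Ha}: non-decreasing functions of independent variables are non-negatively correlated. As functions of the signs, $g(Y)$ and $I(A)$ are non-decreasing and $I(B)$ is non-increasing. Therefore $\E(g(Y)\mid B)\leq\E g(Y)\leq\E(g(Y)\mid A)$.

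Lemma~\ref{l:relay} gives an NDS of length $m+n$, with values in $\{0,\pm1\}$, whose sums reach $S_m+w$ with probability at least $1/4$. Since $\P(S_m<-4\sqrt m)\leq1/16$, they reach $w-4\sqrt m$ with probability at least $1/8$.

Concatenate independent blocks of this kind with $\eta_k\to0$. Choose $m_k$ large enough for $\eta_k$, and so that the earlier blocks have total length at most $\sqrt{m_k}$. By the second Borel--Cantelli lemma, almost surely for infinitely many $k$ there is an index $i\leq(1+o(1))m_k$ with $S_i\geq(1-o(1))\sqrt{m_k\log m_k}$. Hence the upper limit equals $1$ almost surely.
\end{proof}

\end{document}
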